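\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{definition}{\textbf{Definition}}

\begin{document}

\title{Delay and Bandwidth Analysis of EPON Registration with Time-Varying Discovery Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the registration protocol of the Ethernet passive optical network (EPON), contention is controlled by the maximum waiting time of the discovery window. With $N$ optical network units (ONUs), requests of length $L$, and a fixed request rate $\lambda$ per cycle, the known stable region for a constant maximum waiting time begins at about $2LN/\ln N$. In this paper, we determine what can be achieved when this parameter varies from cycle to cycle. We analyze the exact Markov chain of $N$ identical, clustered, two-state ONUs, under a controller whose information is at least $\Delta$ cycles old. Let $n=\min\{N,\Delta\}$ tend to infinity with $\lambda$ fixed. If the time average of the maximum waiting time is limited to $2e\lambda L\kappa$, where $\kappa>1$ is not an integer, then the optimal mean delay has the order of the $\lfloor\kappa\rfloor$-times iterated logarithm of $n$. The smallest time average that meets a fixed delay target above half a cycle is $2e\lambda L\log^*n+O(L)$. The same staircase governs slotted ALOHA in which all waiting packets use a common time-varying transmission probability: for $1/((k+1)e)<\lambda<1/(ke)$, the optimal mean delay has the order of the $k$-times iterated logarithm of $n$. The upper bounds are attained by periodic schedules without feedback when $\Delta\ge N$, and by policies that read the delayed backlog when $\Delta<N$.
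\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{A}{n} Ethernet passive optical network (EPON) connects an optical line terminal (OLT) to $N$ optical network units (ONUs) over a shared fiber \cite{kramer}. The OLT schedules the upstream traffic, but it can schedule only the ONUs that it knows. An ONU that has just been switched on must therefore announce itself by random access. For this purpose, the IEEE 802.3av standard \cite{standard} lets the OLT suspend normal service and open a discovery window. Each unregistered ONU sends a request after a uniformly distributed wait, and requests that overlap are lost.

The OLT controls this contention through the maximum waiting time $\omega$, which it announces anew for every window. A long window takes bandwidth from the subscribers. A short window may let a backlog of requests build up until almost every request collides. The design problem is to find the least bandwidth that keeps the registration delay small.

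The collision probability and throughput of a single window were studied in \cite{bhatia,cui2012}. Cui, Ye, Lee, Guo, and Hu \cite{cui} treated the repeated process with constant $\omega$. From a fixed-point equation, they obtained two critical values $\omega_0<\omega_{-1}$, which bound a saturated region $\omega<\omega_0$ and a stable region $\omega>\omega_{-1}$. Let $L$ be the length of a request and $\lambda$ the total request rate per cycle. For fixed $\lambda$ and large $N$, their formulas give
\begin{equation}\label{eq:critical}
\omega_0\to\omega_*:=2e\lambda L,\qquad \omega_{-1}\sim\frac{2LN}{\ln N}.
\end{equation}
The traffic itself needs only $\omega_*$. Almost all of a stable constant window is thus a reserve against rare congestion. How much of this reserve is needed when $\omega$ may vary was not addressed.

The same question arises for ALOHA, whose bistability is classical \cite{carleial}. Two remedies are well understood. The first is to adapt the transmission probability or the frame length to feedback from the channel \cite{lam,hajek,schoute,rivest}. It gives finite mean delay for all $\lambda<1/e$ \cite{hajek}. A version in which both the feedback and the acknowledgments are delayed is studied in \cite{ince}. The second is to let each station act on the history of its own packet. Raghavan and Upfal obtained logarithmic delay at small loads in this way \cite{raghavan}. Goldberg, MacKenzie, Paterson, and Srinivasan obtained constant delay for $\lambda<1/e$ \cite{gmps}, whereas backoff without a clock is unstable for an infinite population \cite{aldous,gl}. The ONUs of \cite{cui} use no such history. We are not aware of an earlier determination of the optimal delay when, in addition, the controller reacts slowly or not at all.

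In this paper, we solve this problem for identical, clustered, two-state ONUs with fixed $\lambda$. The controller may know everything that happened at least $\Delta$ cycles ago, and $\Delta=\infty$ describes a schedule fixed in advance. Write $n=\min\{N,\Delta\}$. Let $\ln^{(k)}$ be the $k$-times iterated logarithm, and let $\log^*n$ be the least $k$ with $\ln^{(k)}n\le1$. For large $n$, we prove the following.
\begin{itemize}
\item[1)] If the time average of $\omega$ is limited to a fixed value strictly between $k\omega_*$ and $(k+1)\omega_*$, where $k\ge1$, then the optimal mean delay is $\Theta(\ln^{(k)}n)$ cycles.
\item[2)] The smallest time average of $\omega$ that meets a fixed delay target above half a cycle is $\omega_*\log^*n+O(L)$.
\item[3)] In slotted ALOHA with one time-varying transmission probability for all waiting packets, the optimal mean delay is $\Theta(\ln^{(k)}n)$ for $1/((k+1)e)<\lambda<1/(ke)$.
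\end{itemize}
For $\Delta\ge N$, the upper bounds use no feedback. A periodic schedule therefore replaces the factor $N/\ln N$ in (\ref{eq:critical}) by $\log^*N$, with no change to the ONUs, and no schedule improves on it by more than an additive constant. For $\Delta<N$, the upper bounds use the delayed value of the backlog.

The staircase has a simple cause. A burst of $b$ requests occurs with probability $e^{-O(b)}$ and jams all much shorter windows. It then grows until it meets longer windows of sufficient total length. The mean backlog stays small only if this happens before the burst reaches size $e^{O(b)}$. Hence each range of sizes from $b$ to $e^{O(b)}$ needs its own windows, and we show that these cost a full $\omega_*$, however rarely they are needed.

Some of our tools have precedents. Jamming by a rare burst is the basis of the instability proofs in \cite{aldous,gl}. Clearing a batch with shrinking windows is the sawtooth method of \cite{gereb,bender}. A hierarchy of increasingly slow fallback stages appears in \cite{gmps}, where each packet keeps track of its stage. Iterated logarithms also occur in the clock-driven protocol of \cite{cai} for adversarial arrivals, where they come from Elias codes.

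Section \ref{sec:model} sets up the controlled Markov chain. Section \ref{sec:stab} derives a condition that every policy with a small backlog must satisfy. Section \ref{sec:sched} constructs the schedules, and Section \ref{sec:delay} proves the two main theorems. Section \ref{sec:concl} concludes.

\section{Markov Model of Controlled Registration}\label{sec:model}
\subsection{Registration Processes}
Time is divided into registration cycles $t=0,1,2,\ldots$, each containing one discovery window with maximum waiting time $\omega_t\ge0$. The window occupies the channel for $\omega_t$ plus a fixed allowance for propagation and for one request. This allowance is the same for all policies, so we measure bandwidth by the time average of $\omega_t$. An ONU that is switched on but not yet registered is in state $R$. We assume the following.
\begin{itemize}
\item[1)] The ONUs are clustered and have equal propagation delays.
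\item[2)] Each ONU follows the integrated two-state chain of \cite{cui}. If it is not in state $R$, it enters $R$ in the next cycle with probability $h=\lambda/N$, independently of everything else. It leaves $R$ as soon as its request succeeds. The rate $\lambda>0$ is fixed, and $N$ is finite.
\item[3)] In cycle $t$, each ONU in state $R$ starts a request at an independent uniform time in $[0,\omega_t]$. The request succeeds if and only if no other request starts less than $L$ away.
\item[4)] Every cycle has duration $T$, and no cap is placed on an individual window. The policies constructed below use only windows of length $O(LN)$.
\item[5)] The controller has \emph{lag} $\Delta\in\{1,2,\ldots,\infty\}$. It chooses $\omega_t$ from its own random seed and the complete history up to the start of cycle $t-\Delta$.
\end{itemize}

We treat \emph{slotted ALOHA} in parallel. There a cycle is one slot, and assumption 3 is replaced as follows. Each station in state $R$, new or not, transmits independently with a probability $p_t$ chosen by the controller. A transmission succeeds if it is the only one in the slot.

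\subsection{Discrete-time Markov Chain}
The following notation covers both channels.
\begin{description}
\item[$X_t$:] backlog, the number of stations in state $R$ at the start of cycle $t$;
\item[$S_t$:] number of successes in cycle $t$;
\item[$A_t$:] number of arrivals to state $R$ in cycle $t$;
\item[$z_t$:] control, equal to $\omega_t/(2L)$ for EPON and $1/p_t$ for ALOHA;
\item[$w_t$:] cost, equal to $z_t$ for EPON and $1$ for ALOHA;
\item[$n$:] the smaller of $N$ and $\Delta$.
\end{description}
The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on $\lambda$ unless stated otherwise.

Let $\mathcal F_t$ be generated by the seed, $X_0$, and all events of the cycles before $t$. For $t<0$, it is generated by the seed alone. Assumption 5 says that $z_t$ is $\mathcal F_{t-\Delta}$-measurable. The backlog evolves as
\[
X_{t+1}=X_t-S_t+A_t.
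\]
Given $\mathcal F_t$, the variable $A_t$ is binomial with parameters $N-X_t$ and $h$, and is independent of $S_t$. All our results hold for every initial state.

Write $\langle f_t\rangle_M=M^{-1}\sum_{t<M}E[f_t]$, and define
\[
\bar X=\limsup_{M\to\infty}\langle X_t\rangle_M,\qquad
\bar w=\limsup_{M\to\infty}\langle w_t\rangle_M.
\]
For EPON, the time average of the maximum waiting time is $\bar\omega=2L\bar w$. We measure the mean delay by
\begin{equation}\label{eq:delay}
E[d]=\Big[\frac{\bar X}{\lambda(1-\bar X/N)}-\frac12\Big]T.
\end{equation}
The first fraction is backlog divided by throughput, which is Little's formula for the mean number of cycles spent in state $R$. Equation (\ref{eq:delay}) is the delay formula of \cite{cui} with $\pi_R=\bar X/N$. Its ideal value $T/2$ corresponds to success at the first attempt.

Let $\mathcal A$ be the number of arrivals in $u\ge1$ consecutive cycles that begin at a stopping time. Given the past, $\mathcal A$ is dominated by a binomial variable with mean $\lambda u$. The Chernoff bound therefore gives, for $y\ge0$ and $0<\eta\le1$,
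\begin{equation}\label{eq:arr}
\begin{gathered}
\Pr\{\mathcal A>y\}\le e^{2\lambda u-y},\qquad E[\mathcal A^4]\le Cu^4,\\
\Pr\{\mathcal A>(1+\eta)\lambda u\}\le e^{-\eta^2\lambda u/3}.
\end{gathered}
\end{equation}
The next lemma contains all that the lower bounds need to know about the channel.

\begin{lemma}\label{lem:cycle}
Consider one cycle of either channel with backlog $x\ge2$, control $z$, and cost $w$. If $z=0$, there is no success. Otherwise put $g=x/z$. The number $S$ of successes and its mean $\sigma$ satisfy $S\le2w+1$,
\begin{equation}\label{eq:mean}
\sigma\le w\min\{g,\;ge^{-g}+2/x\},
\end{equation}
and, for $0\le\theta\le1/2$,
\begin{equation}\label{eq:mgf}
E[e^{\theta S}]\le\exp\{\theta(1+2\theta)\sigma\}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
For ALOHA, $S$ is a Bernoulli variable, so $E[e^{\theta S}]\le\exp\{\sigma(e^\theta-1)\}$, which gives (\ref{eq:mgf}). With $p=g/x$, we have $\sigma=g(1-p)^{x-1}\le g$. Since $e^p\le1+2p$ and $g^2e^{-g}\le1$, we also have $\sigma\le ge^{-g}e^p\le ge^{-g}+2/x$.

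For EPON, successful requests start at least $L$ apart, so $S\le2z+1$. Order the requests by starting time, and let $I_i$ indicate that the $i$th one succeeds. This means that the one or two gaps to its neighbors are at least $L$. Any $m$ specified gaps are all at least $L$ with probability $(1-m/(2z))_+^x$ \cite[Sec.~6.4]{david}. Hence
\[
\sigma=(x-2)\Big(1-\frac1z\Big)_+^x+2\Big(1-\frac1{2z}\Big)_+^x.
\]
This is at most $zge^{-g}+2e^{-g/2}$, and $2e^{-g/2}\le2/g=2z/x$. Together with $\sigma\le x=zg$, this proves (\ref{eq:mean}).

Indicators whose indices have the same parity involve disjoint sets of gaps. Because $(1-a-a')_+\le(1-a)_+(1-a')_+$ for $a,a'\ge0$, the mean of any product of such indicators is at most the product of their means. Let $S'$ be the sum over one parity class. Expanding $e^{2\theta S'}=\prod_i(1+(e^{2\theta}-1)I_i)$ gives
\[
E[e^{2\theta S'}]\le\exp\{(e^{2\theta}-1)E[S']\}.
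\]
The Cauchy--Schwarz inequality for the two classes, with $e^{2\theta}-1\le2\theta+4\theta^2$, yields (\ref{eq:mgf}).
\end{IEEEproof}

\section{Stability Conditions}\label{sec:stab}
In this section, we show that a policy with a small mean backlog must be able to carry nearly the whole traffic in every sufficiently wide range of backlogs. For integers $b\ge2$ and $H\ge1$, put
\begin{equation}\label{eq:phi}
\varphi_{b,H}(z)=\min\Big\{\frac1e+\frac2b,\;\frac{z+2}{b},\;\frac{6\lambda H}{z}\Big\}.
\end{equation}
Since $ge^{-g}\le\min\{1/e,1/g\}$, Lemma \ref{lem:cycle} implies
\begin{equation}\label{eq:service}
E[S_t\mid\mathcal F_t]\le w_t\varphi_{b,H}(z_t)\quad\text{if } b\le X_t\le6\lambda H.
\end{equation}

\begin{definition}
The \emph{service rate} that a policy offers to the range $[b,6\lambda H]$ is
\[
\Lambda(b,H)=\liminf_{M\to\infty}\langle w_t\varphi_{b,H}(z_t)\rangle_M.
\]
\end{definition}

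The following lemma describes what happens when this rate is below $\lambda$. Its parameters $\beta$ and $r$ specify a burst of $r$ arrivals in each of $\beta$ consecutive cycles.

\begin{lemma}\label{lem:run}
Consider a policy with lag $\Delta$ and $\bar w<\infty$ on either channel. Let $0<\varepsilon<1/4$, and let $b,H,\beta,r$ be positive integers such that
\begin{equation}\label{eq:cond}
\begin{gathered}
\varepsilon b\ge6,\qquad \beta+H\le\Delta,\qquad 6\lambda H\le\varepsilon N,\\
2b+4(\beta-1)(2\bar w+1)/\varepsilon\le\beta r\le\lambda H.
\end{gathered}
\end{equation}
Put $q=e^{-2\lambda}(\lambda/(2r))^r$. If $\Lambda(b,H)\le(1-4\varepsilon)\lambda$, then
\begin{equation}\label{eq:run}
\bar X\ge\tfrac14\varepsilon^2\lambda Hq^\beta.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Since $q<1$, we may assume that $\bar X\le\varepsilon\lambda H/4$. Write $a_t=w_t\varphi_{b,H}(z_t)$. Call cycle $s$ \emph{exposed} if, with $s'=s+\beta$,
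\begin{itemize}
\item[(i)] $X_s\le\lambda H$;
\item[(ii)] $\sum_{s<t<s'}(2w_t+1)\le\beta r-2b$;
\item[(iii)] $\sum_{i=0}^{u-1}a_{s'+i}\le(1-3\varepsilon)\lambda u$ for all $1\le u\le H$.
\end{itemize}
This event belongs to $\mathcal F_s$, because $\beta+H\le\Delta$.

We first count the exposed cycles. On a given sample path, take the first $s<M$ that violates (iii), and select an interval $[s',s'+u)$ that witnesses the violation. Repeat with the first violating $s<M$ for which $s'$ is not yet covered. The selected intervals are disjoint and cover $s'$ for every violating $s<M$. The number of violations is therefore at most
\[
\frac{1}{(1-3\varepsilon)\lambda}\sum_{t<M+\beta+H}a_t.
\]
Let $M\to\infty$ so that $M+\beta+H$ runs through a sequence that attains $\Lambda(b,H)$. In the limit, the expected fraction of cycles that violate (iii) is at most $(1-4\varepsilon)/(1-3\varepsilon)\le1-\varepsilon$. By Markov's inequality, the corresponding fractions for (i) and (ii) are each at most $\varepsilon/4$. (For $\beta=1$, condition (ii) always holds.) Thus an expected fraction of at least $\varepsilon/2-o(1)$ of the cycles is exposed.

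Next, condition on $\mathcal F_s$ with $s$ exposed, and require exactly $r$ arrivals in each of the cycles $s,\ldots,s'-1$. During this burst the backlog is at most $2\lambda H$, so the number $N'$ of stations outside $R$ is at least $N/2\ge r$. Also $h\le1/2$. Each cycle thus meets the requirement with conditional probability
\[
\binom{N'}{r}h^r(1-h)^{N'-r}\ge\Big(\frac{N'h}{r}\Big)^re^{-2\lambda}\ge q.
\]
The burst has probability at least $q^\beta$. Since $S_s\le X_s$ and $S_t\le2w_t+1$, conditions (i) and (ii) show that it ends with
\[
2b\le X_{s'}\le2\lambda H.
\]

Finally, condition on $\mathcal F_{s'}$ after such a burst. Let $\tau$ be the first $u$ with $X_{s'+u}\notin[b,6\lambda H]$, or $H$ if that is smaller. Put $\theta=\varepsilon/4$ and
\[
\psi_t=\theta\big[(1+\varepsilon/2)a_t-(1-5\varepsilon/4)\lambda\big].
\]
For $s'\le t<s'+\tau$, we have $(N-X_t)h\ge(1-\varepsilon)\lambda$. Hence
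\[
E[e^{-\theta A_t}\mid\mathcal F_t]\le\exp\{-(1-\varepsilon)\lambda\theta(1-\theta)\}.
\]
Together with (\ref{eq:mgf}) and (\ref{eq:service}), this gives $E[e^{\theta(S_t-A_t)}\mid\mathcal F_t]\le e^{\psi_t}$. Therefore
\[
V_u=\exp\Big\{-\theta X_{s'+u}-\sum_{i<u}\psi_{s'+i}\Big\},
\]
stopped at $\tau$, is a nonnegative supermartingale with $V_0\le e^{-2\theta b}$.

By (iii), $\sum_{i<u}\psi_{s'+i}\le-\theta\varepsilon\lambda u$. If $X_{s'+u}\le b+\varepsilon\lambda u$ for some $u\le\tau$, then $V_u\ge e^{-\theta b}$. By the maximal inequality, this has probability at most $e^{-\theta b}<1/4$. An exit above $6\lambda H$ needs more than $4\lambda H$ arrivals in $H$ cycles, which has probability at most $1/4$. With probability at least $1/2$, neither event occurs, and then $X_{s'+H}\ge\varepsilon\lambda H$. We conclude that
\[
E[X_{s+\beta+H}]\ge\tfrac12\varepsilon\lambda Hq^\beta\Pr\{s\text{ is exposed}\}.
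\]
Averaging over $s$ proves (\ref{eq:run}).
\end{IEEEproof}

\section{Multi-level Schedules}\label{sec:sched}
In this section, we construct policies that serve several ranges of backlogs, at a cost of about $e\lambda$ each. The elementary unit is a sequence of controls that returns a moderate backlog to a size of order one.

\begin{definition}
Fix constants $C_1,c_1>0$. A finite sequence of controls is an \emph{$(\alpha,\delta)$-block} if, whenever it starts from a backlog of at most $\alpha$, the backlog $Y$ at its end satisfies, conditionally on the past,
\begin{equation}\label{eq:block}
\Pr\{Y>y\}\le C_1e^{-c_1y}+\delta\quad\text{for all }y\ge0.
\end{equation}
The block is \emph{overloaded} if it starts from a backlog above $\alpha$.
\end{definition}

\begin{lemma}\label{lem:block}
The constants $C_1,c_1$ can be chosen, depending only on $\lambda$, so that the following hold.
\begin{itemize}
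\item[(a)] For EPON, let $0<\eta\le1/20$ and $P\ge C$. There is a block of $P$ cycles with $\alpha=\eta\lambda P$ and $\delta=CPe^{-c\eta^3P}$, whose cost per cycle is at most $e\lambda(1+12\eta)+4/P$. It remains such a block if any of its windows are lengthened.
\item[(b)] For ALOHA, let $k\lambda<1/e$, and let $P$ be a multiple of $k$. There is a block of $P$ slots with $cP\le\alpha\le P$ and $\delta=0$. It prescribes the control only in one chosen residue class modulo $k$, and the other controls are arbitrary.
\item[(c)] For EPON, and for ALOHA with $\lambda<1/e$, there is for every integer $\nu\ge1$ a $(\nu,0)$-block whose duration and total cost are at most $C\nu$.
\end{itemize}
\end{lemma}

The proof is given in the Appendix. We now combine such blocks. Take integers $2\le P_1<\cdots<P_{J+1}$, each dividing the next, such that
\begin{equation}\label{eq:periods}
P_J\le n,\qquad n^3\le P_{J+1}\le2n^3.
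\end{equation}
For $1\le j\le J$, \emph{level} $j$ uses an $(\alpha_j,\delta_j)$-block of $P_j$ cycles from Lemma \ref{lem:block}(a) or (b). The policy operates in rounds, each consisting of a reset followed by a run.

A \emph{run} lasts $P_{J+1}$ cycles, and each level fills it with consecutive copies of its block. For EPON, the control is a constant $z_*\ge0$ plus the sum of the controls of the $J$ levels. For ALOHA, we take $J=k$ and assign one residue class modulo $k$ to each level. By Lemma \ref{lem:block}, every level retains its guarantee (\ref{eq:block}).

A \emph{reset} depends on the lag. If $\Delta\ge N$, it is the block of Lemma \ref{lem:block}(c) with $\nu=N$, and the whole policy is a deterministic periodic schedule. If $\Delta<N$, the controller first waits $\Delta$ cycles, with $\omega_t=0$ or $p_t=0$. It then knows the backlog $Z$ at the start of the reset, and applies Lemma \ref{lem:block}(c) with $\nu=Z+\lceil(2\lambda+1)\Delta\rceil$. In both cases the policy has lag $\Delta$.

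\begin{lemma}\label{lem:levels}
Suppose that $n\ge C$ and
\begin{equation}\label{eq:reliable}
\max\{\delta_j,\,C_1e^{-c_1\alpha_j}\}\le P_{j+1}^{-4},\qquad 1\le j\le J.
\end{equation}
Then the above policy has $\bar X\le CP_1$. For EPON, if level $j$ uses the parameter $\eta_j$, then
\begin{equation}\label{eq:cost}
\bar w\le z_*+\sum_{j=1}^J\Big[e\lambda(1+12\eta_j)+\frac4{P_j}\Big]+\frac{C}{n^2},
\end{equation}
and, if $z_*>0$,
\begin{equation}\label{eq:fine}
\bar X\le\lambda+C\big(P_1^2/z_*+P_1^{-1/2}\big).
\end{equation}
The constants do not depend on $J$.
\end{lemma}
\begin{IEEEproof}
We begin with a reset, and let $Z$ and $Y$ be the backlogs at its start and end. Its duration and cost are at most $C(Z+n)$. Given the past, the expected sum of $X_t$ over the reset is therefore at most $C(Z+n)^2$. By (\ref{eq:arr}), its block is overloaded with conditional probability at most $e^{-n}$. In that case, we bound $Y$ by $Z$ plus the arrivals during the reset. The Cauchy--Schwarz inequality and (\ref{eq:arr}) give
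\begin{equation}\label{eq:reset}
\begin{gathered}
\Pr\{Y>y\}\le C_1e^{-c_1y}+e^{-n},\\
E[Y^2]\le C+Ce^{-n/2}E[(Z+n)^2].
\end{gathered}
\end{equation}
The backlog $Z'$ at the end of the following run satisfies $E[Z'^2]\le2E[Y^2]+Cn^6$. For large $n$, the value of $E[Y^2]$ in one round is thus at most $C$ plus half its value in the preceding round. Since $Y\le N$, it follows that $E[Y^2]\le C$ in all but finitely many rounds. The exceptional rounds do not affect time averages, and we omit them.

Next we bound the probability of overload within a run. Put
\[
\xi_j=e^{-n}+\sum_{i=j+1}^{J+1}P_i^{-3},\qquad 1\le j\le J+1.
\]
For $j\le J$, we have $\xi_j\le3P_{j+1}^{-3}$. We claim that each block of level $j\le J$ is overloaded with probability at most $\xi_j$, and that the backlog $X$ at its start satisfies
\begin{equation}\label{eq:start}
\Pr\{X>y\}\le C_1e^{-c_1y}+\xi_j.
\end{equation}
Regard the run as a single interval of level $J+1$. Then (\ref{eq:start}) holds for $j=J+1$ by (\ref{eq:reset}), and we proceed downward.

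An interval of level $j+1$ contains $m\le P_{j+1}/2$ blocks of level $j$. By (\ref{eq:start}) for level $j+1$ and (\ref{eq:reliable}), the first is overloaded with probability at most $\xi_{j+1}+P_{j+1}^{-4}$. A block that is not overloaded is followed by an overloaded one with probability at most $2P_{j+1}^{-4}$. Hence each of the $m$ blocks is overloaded with probability at most
\[
\xi_{j+1}+(2m-1)P_{j+1}^{-4}\le\xi_j-\delta_j.
\]
The first block inherits (\ref{eq:start}) from level $j+1$. For each later block, (\ref{eq:start}) follows by applying (\ref{eq:block}) to its predecessor. This proves the claim.

Now fix a cycle $t$ of the run. For $j\le J$, let $B_j$ be $\alpha_j$ plus the arrivals during the level-$j$ block that contains $t$. Let $B_{J+1}$ be $Y$ plus the arrivals during the run. Then $E[B_j^2]\le CP_j^2$ for all $j$. We have $X_t\le B_j$, where $j$ is the lowest level whose current block is not overloaded, or $J+1$ if there is none. A given value $j\ge2$ occurs with probability at most $\xi_{j-1}\le3P_j^{-3}$. If $\mathcal O$ is the event that the current block of level 1 is overloaded, then Cauchy--Schwarz gives
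\begin{equation}\label{eq:over}
E[X_t\mathbf 1_{\mathcal O}]\le\sum_{j=2}^{J+1}CP_j^{-1/2}\le CP_1^{-1/2}.
\end{equation}
Outside $\mathcal O$ we have $X_t\le B_1$, so $E[X_t]\le CP_1$.

In the same way, we split according to whether the last block of level $J$ is overloaded, and obtain
\[
E[Z'^2]\le CP_J^2+2E[Y^2]+CP_{J+1}^2\xi_J^{1/2}\le Cn^2.
\]
Each reset thus contributes at most $Cn^2$ to the expected sum of the backlogs, and at most $Cn$ to the expected cost. The first $M$ cycles meet at most $M/P_{J+1}+1$ rounds, and $P_{J+1}\ge n^3$. This proves $\bar X\le CP_1$ and (\ref{eq:cost}).

For (\ref{eq:fine}), note that in a run each request fails with conditional probability at most $X_t/z_*$. By (\ref{eq:over}),
\[
E[X_t-S_t]\le E[B_1^2]/z_*+CP_1^{-1/2}.
\]
The resets add at most $C/n\le C/P_1$ to the time average of $X_t-S_t$. Finally, the expected number of successes in $M$ cycles is at most $N+\lambda M$. Adding failures and successes gives (\ref{eq:fine}).
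\end{IEEEproof}

\section{Registration Delay}\label{sec:delay}
We now match the condition of Section \ref{sec:stab} with the schedules of Section \ref{sec:sched}. We first fix the bandwidth and minimize the delay, and then do the reverse.

\subsection{Optimal Delay for a Fixed Bandwidth}
\begin{theorem}\label{thm:stair}
Fix $\lambda>0$ and $\kappa\ge1$, and put $k=\lfloor\kappa\rfloor$. In the model of Section \ref{sec:model}, consider either EPON under the constraint $\bar\omega\le2e\lambda L\kappa$, or slotted ALOHA with $\lambda=1/(e\kappa)$. There are positive constants $c,C,n_0$, depending only on $\lambda$ and $\kappa$, such that the following hold whenever $n=\min\{N,\Delta\}\ge n_0$.
\begin{itemize}
\item[(a)] Every admissible policy with lag $\Delta$ has
\[
E[d]\ge cT\ln^{(k)}n.
\]
\item[(b)] If $\kappa$ is not an integer, some admissible policy with lag $\Delta$ has
\[
E[d]\le CT\ln^{(k)}n.
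\]
For $\Delta\ge N$, it is a periodic schedule without feedback.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Constants in this proof may depend on $\kappa$. On both channels the constraint reads $\bar w\le e\lambda\kappa$.

(a) Since $\kappa<k+1$, we can choose $\varepsilon\in(0,1/4)$ and $\zeta\in(0,1)$ with
\begin{equation}\label{eq:slack}
\kappa\big(1+e(k+1)\zeta\big)\le(k+1)(1-4\varepsilon).
\end{equation}
Put $r=\lceil2+4(2e\lambda\kappa+1)/\varepsilon\rceil$, and let $q$ be as in Lemma \ref{lem:run}. Choose $\gamma>0$ with $\gamma\ln(1/q)\le1/2$ and $\gamma\le\zeta^2/(12\lambda)$. We define $k+1$ ranges by $H_k=\lfloor\sqrt n\rfloor$,
\[
b_j=\lfloor\gamma\ln H_j\rfloor,\quad H_{j-1}=\lfloor\gamma b_j\rfloor,\qquad j=k,\ldots,1,
\]
and $b_0=\lceil6/\varepsilon+4/\zeta\rceil$. For large $n$, both sequences increase with $j$, and $H_0\ge c\ln^{(k)}n$. Moreover, (\ref{eq:cond}) holds for each $j$ with $b=\beta=b_j$ and $H=H_j$.

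Write $\varphi_j=\varphi_{b_j,H_j}$. By (\ref{eq:phi}), the inequality $\varphi_j(z)>\zeta$ forces
\[
\zeta b_j/2<z<6\lambda H_j/\zeta.
\]
These intervals are disjoint by the choice of $\gamma$. Also $\varphi_j\le1/e+\zeta$. Hence $\sum_j\varphi_j(z)\le1/e+(k+1)\zeta$ for every $z$, and (\ref{eq:slack}) gives
\[
\sum_{j=0}^k\Lambda(b_j,H_j)\le(k+1)(1-4\varepsilon)\lambda.
\]
Lemma \ref{lem:run} therefore applies to at least one $j$, and yields $\bar X\ge cH_jq^{b_j}$. If $j=0$, then $q^{b_0}$ is a constant. If $j\ge1$, then $H_jq^{b_j}\ge H_j^{1/2}\ge H_0$ for large $n$. In both cases $\bar X\ge c\ln^{(k)}n$, and (\ref{eq:delay}) proves (a).

(b) Use $J=k$ levels. For EPON, take $z_*=0$ and a common constant $\eta\le1/20$ with $k(1+12\eta)<\kappa$. For ALOHA, $k<\kappa$ is the hypothesis $k\lambda<1/e$ of Lemma \ref{lem:block}(b). In both cases there is a constant $c_2>0$ such that all sufficiently long blocks satisfy
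\[
\max\{\delta,\,C_1e^{-c_1\alpha}\}\le e^{-c_2P}.
\]
Choose the periods among the numbers $k2^i$. Let $P_{k+1}$ be the least one that is at least $n^3$. For $j=k,\ldots,1$, let $P_j$ be the least one that is at least $(4/c_2)\ln P_{j+1}$.

For large $n$, the periods increase and satisfy (\ref{eq:periods}) and (\ref{eq:reliable}), and $P_1=\Theta(\ln^{(k)}n)$. For EPON, (\ref{eq:cost}) gives $\bar w\le e\lambda k(1+12\eta)+o(1)$, so the policy is admissible. Lemma \ref{lem:levels} gives $\bar X\le C\ln^{(k)}n\le N/2$, and (\ref{eq:delay}) proves (b).
\end{IEEEproof}

\begin{table}[t]
\centering
\caption{Optimal delay for fixed $\lambda$ and large $n$, with $\omega_*=2e\lambda L$}\label{tab:stair}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
EPON: limit on $\bar\omega$ & ALOHA: load $\lambda$ & $E[d]/T$\\
\hline
$(\omega_*,2\omega_*)$ & $(\frac1{2e},\frac1e)$ & $\Theta(\ln n)$\\
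\hline
$(2\omega_*,3\omega_*)$ & $(\frac1{3e},\frac1{2e})$ & $\Theta(\ln\ln n)$\\
\hline
$(k\omega_*,(k+1)\omega_*)$ & $(\frac1{(k+1)e},\frac1{ke})$ & $\Theta(\ln^{(k)}n)$\\
\hline
\end{tabular}
\end{table}

Table \ref{tab:stair} lists the regions. Within a region, more bandwidth changes the optimal delay by at most a constant factor. Crossing a multiple of $\omega_*$ replaces the delay by its logarithm. For ALOHA, the familiar threshold $1/e$ is thus the first of an infinite sequence of thresholds $1/(ke)$. Part (a) also shows that no fixed bandwidth keeps the delay bounded as $n$ grows.

\subsection{Optimal Bandwidth for a Fixed Delay}
\begin{theorem}\label{thm:star}
Fix $\lambda>0$ and a delay target $d_0>T/2$. In the EPON model of Section \ref{sec:model}, let $\bar\omega_{\min}$ be the infimum of $\bar\omega$ over all policies with lag $\Delta$ and $E[d]\le d_0$. There are constants $C,n_0$, depending only on $\lambda$ and $d_0/T$, such that
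\begin{equation}\label{eq:star}
\big|\bar\omega_{\min}-2e\lambda L\log^*n\big|\le CL
\end{equation}
whenever $n=\min\{N,\Delta\}\ge n_0$. For $\Delta\ge N$, the upper bound is attained by a periodic schedule without feedback.
\end{theorem}
\begin{IEEEproof}
For the lower bound, consider a policy that meets the target with $\bar w<\infty$. By (\ref{eq:delay}), $\bar X\le D:=\lambda(d_0/T+1/2)$. Let $b_1$ be a large integer, depending on $\lambda$ and $D$, and put
\[
H_j=2^{b_j^2},\qquad b_{j+1}=H_j^2,\qquad\varepsilon_j=b_j^{-1/2}.
\]
Let $J$ be the largest index with $b_{J+1}\le n$. Since $b_{j+1}^3\le\exp(b_j^3)$, we have $J\ge\log^*n-C$.

For $j\le J$, condition (\ref{eq:cond}) holds for $\varepsilon_j,b_j,H_j$ with $\beta=1$ and $r=2b_j$. The right side of (\ref{eq:run}) is then $2^{b_j^2}e^{-O(b_j\ln b_j)}$, which exceeds $D$. Lemma \ref{lem:run} therefore implies
\begin{equation}\label{eq:all}
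\Lambda(b_j,H_j)>(1-4\varepsilon_j)\lambda,\qquad1\le j\le J.
\end{equation}

Write $\varphi_j=\varphi_{b_j,H_j}$ and $\mu_j=1-b_j^{-1/5}$. Given $z$, let $j\le J$ be the largest index with $b_j^{3/4}\le z$, or let $j=1$ if there is none. The last two terms of (\ref{eq:phi}) give
\[
\sum_{i<j}\varphi_i(z)\le12\lambda b_j^{-1/4},\qquad
\sum_{j<i\le J}\varphi_i(z)\le4b_{j+1}^{-1/4}.
\]
The first term gives $\mu_j\varphi_j(z)\le1/e-b_j^{-1/5}/e+2/b_j$. For large $b_1$, it follows that $\sum_{i\le J}\mu_i\varphi_i(z)\le1/e$ for every $z$. Multiplying by the cost, averaging, and using (\ref{eq:all}), we obtain
\[
\frac{\bar w}{e}\ge\lambda\sum_{j=1}^J\mu_j(1-4\varepsilon_j)\ge\lambda(J-C).
\]
Since $\bar\omega=2L\bar w$, this is the lower bound in (\ref{eq:star}).

For the upper bound, let $P_1$ be a large constant power of two. Let $P_{j+1}$ be the largest power of two not exceeding $\min\{n,\exp(P_j^{1/5})\}$, and stop at the first index $J$ with $P_J>n/2$. Let $P_{J+1}$ be the least power of two that is at least $n^3$. The numbers $u_j=P_j^{1/10}$ satisfy $u_{j+1}\ge e^{u_j}$ for $j+1<J$, so $J\le\log^*n+2$.

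Take $\eta_j=P_j^{-1/4}$ and $z_*=P_1^3$. For large $P_1$ and $n$, the left side of (\ref{eq:reliable}) is at most
\[
CP_j\exp(-cP_j^{1/4})\le\exp(-4P_j^{1/5})\le P_{j+1}^{-4}.
\]
Thus Lemma \ref{lem:levels} applies. The sums of $\eta_j$ and $1/P_j$ are bounded, so (\ref{eq:cost}) gives $\bar w\le e\lambda\log^*n+P_1^3+C$. By (\ref{eq:fine}), $\bar X\le\lambda+CP_1^{-1/2}$, where $C$ depends only on $\lambda$. Choosing first $P_1$ and then $n_0$ large enough makes (\ref{eq:delay}) at most $d_0$.
\end{IEEEproof}

The delay target affects only the additive constant in (\ref{eq:star}). The lag also has little effect. Complete information that is only $\ln N$ cycles old saves at most $O(L)$ per cycle over a schedule with no information at all.

\section{Conclusion}\label{sec:concl}
We have analyzed EPON registration with time-varying discovery windows for identical, clustered, two-state ONUs at a fixed total request rate. Each range of backlogs between a size and its exponential requires a separate share $2e\lambda L$ of the average window. As a result, the optimal delay descends through the iterated logarithms of $n=\min\{N,\Delta\}$ as the bandwidth grows, and a fixed delay target above half a cycle costs $2e\lambda L\log^*n+O(L)$. Slotted ALOHA with a common transmission probability has the same staircase, with thresholds at the loads $1/(ke)$.

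The results are asymptotic and the constants have not been optimized, so they do not prescribe a schedule for a network of a given size. The exact order of the delay at integer $\kappa$ remains open. So does the optimal tradeoff for schedules that treat the ONUs differently according to their addresses.

\appendix[Construction of the Blocks]
We prove Lemma \ref{lem:block}. Both constructions use the following observation. Suppose that, for every real $v\ge1$, there is a fixed instant in the block, at most $C_2v$ cycles before its end, at which the backlog $X$ satisfies
\begin{equation}\label{eq:instant}
\Pr\{X>v\}\le Ce^{-cv}+\delta.
\end{equation}
By (\ref{eq:arr}), more than $(2\lambda C_2+1)v$ arrivals follow that instant with probability at most $e^{-v}$. Taking $y=(2\lambda C_2+2)v$ gives (\ref{eq:block}). Smaller values of $y$ are covered by enlarging $C_1$.

\subsection{Blocks for EPON}
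Consider first one cycle with backlog $x$ and control $z$, where $x\le y\le z$ for a positive integer $y$. The number of failed requests cannot decrease if a request is added, or if the starting times are rescaled to a shorter window. It is therefore stochastically largest when $x=z=y$. In that case
\[
E[S]\ge y(1-1/y)^{y-1}\ge y/e.
\]
Inserting a request changes $S$ by an amount between $-2$ and $1$, so moving a request changes $S$ by at most $3$. For a function of $y$ independent variables with this property, McDiarmid's inequality \cite{mcdiarmid} states that $\Pr\{S\le E[S]-u\}\le\exp(-2u^2/(9y))$. Combining it with (\ref{eq:arr}), we find that the next backlog $X'$ satisfies, for $0<\eta\le1/20$,
\begin{equation}\label{eq:step}
\Pr\{X'>(1-1/e+2\eta)y\}\le Ce^{-\eta^2y/5}.
\end{equation}

Given an integer $\nu\ge1$ and such an $\eta$, define $y_0=\nu$ and
\[
y_{i+1}=\lfloor(1-1/e+2\eta'_i)y_i\rfloor,
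\]
where $\eta'_i=\eta$ if $y_i>\eta\nu$, and $\eta'_i=1/20$ otherwise. These integers decrease strictly and reach $y_\ell=0$ for some $\ell\le1+4\ln\nu$. We call the controls $y_0,\ldots,y_{\ell-1}$ a \emph{sweep}. Summing two geometric series bounds its cost by
\begin{equation}\label{eq:sweepcost}
\frac{\nu}{1/e-2\eta}+\frac{\eta\nu}{1/e-1/10}\le e\nu(1+9\eta).
\end{equation}

Let the sweep start from a backlog of at most $\nu$. Given $v\ge1$, let $m$ be the first index with $y_m\le v$. Then $\ell-m\le v$. By (\ref{eq:step}), the backlog after $m$ cycles exceeds $y_m$ with probability at most
\[
\sum_{i<m}Ce^{-(\eta'_i)^2y_i/5}.
\]
The terms with $\eta'_i=1/20$ involve distinct integers $y_i>v$, and sum to at most $Ce^{-cv}$. The other terms have $y_i>\eta\nu$, and sum to at most $C\nu e^{-\eta^3\nu/5}$. Thus (\ref{eq:instant}) holds with $\delta=C\nu e^{-\eta^3\nu/5}$, and with $\delta=0$ if $\eta=1/20$. The latter case proves (c) for EPON.

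For (a), take $\nu=\lceil(1+2\eta)\lambda P\rceil$. Place the sweep in the last $\ell$ of the $P$ cycles, which is possible for $P\ge C$, and use the control $0$ before it. If the initial backlog is at most $\eta\lambda P$, then by (\ref{eq:arr}) the sweep starts above $\nu$ with probability at most $e^{-\eta^2\lambda P/3}$. This gives $\delta=CPe^{-c\eta^3P}$, and (\ref{eq:sweepcost}) gives the stated cost. The argument used only lower bounds on the controls, so it remains valid for longer windows.

\subsection{Blocks for Slotted ALOHA}
Only finitely many $k$ satisfy $k\lambda<1/e$, so constants may depend on $k$. Choose $\gamma\in(0,1)$ with $(1-\gamma)/e>k\lambda+\gamma$. Then choose $\theta>0$ so small that
\[
\rho:=\exp\Big\{\theta\gamma+k\lambda(e^\theta-1)-\frac{1-\gamma}{e}(1-e^{-\theta})\Big\}<1.
\]
Let $\ell=P/k$, and number the slots of the chosen residue class by $i=0,\ldots,\ell-1$. In slot $i$, use the control
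\[
y_i=1+\gamma(\ell-1-i).
\]
Put $\alpha=(1-\gamma)y_0$, so that $cP\le\alpha\le P$, and let the block start from a backlog of at most $\alpha$.

Let $U_i$ be the backlog at the start of slot $i$, and let $\tau$ be the first index with $U_i>y_i$. Define
\[
f_i=E\big[e^{\theta(U_i-y_i)}\mathbf 1_{\{\tau\ge i\}}\big].
\]
Then $\Pr\{\tau=i\}\le f_i$. Fewer than $k$ slots precede slot $0$, so $f_0\le Ce^{-\theta\gamma y_0}$. Successes in the other slots only reduce the backlog, and hence
\[
U_{i+1}-y_{i+1}\le U_i-y_i+\gamma-S+\mathcal A,
\]
where $S$ indicates a success in slot $i$, and $\mathcal A$ counts the arrivals in $k$ slots.

On the event $\tau>i$ there are two cases. If $U_i\ge(1-\gamma)y_i$, the success probability is
\[
\frac{U_i}{y_i}\Big(1-\frac1{y_i}\Big)^{U_i-1}\ge\frac{1-\gamma}{e},
\]
so $e^{\theta(\gamma-S+\mathcal A)}$ has conditional mean at most $\rho$. Otherwise $e^{\theta(U_i-y_i)}\le e^{-\theta\gamma y_i}$, and that conditional mean is at most $C$. Thus
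\[
f_{i+1}\le\rho f_i+Ce^{-\theta\gamma y_i}.
\]
Since $y_i$ decreases and $\rho<1$, induction gives $f_i\le Ce^{-\theta\gamma y_i}$ for all $i$, with a larger constant.

It remains to verify (\ref{eq:instant}) with $\delta=0$. If $v\ge y_0$, use the start of the block, where the backlog is at most $v$ and $P\le kv/\gamma$. If $1\le v<y_0$, use the first slot $m$ with $y_m\le v$. It lies at most $kv/\gamma$ slots before the end, and $y_m>v-1$. Therefore
\[
\Pr\{U_m>v\}\le\sum_{i\le m}f_i\le Ce^{-cv}.
\]
This proves (b). Taking $k=1$ and a length $P\le C\nu$ for which $\alpha\ge\nu$ proves (c) for ALOHA.

\end{document}
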